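# Stochastic Descent at Critical Values—The Number of Hidden Units That Learning Keeps

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Network Information Criterion rests on a normal limit law for stochastic descent, which fails where hidden units vanish or coincide. We derive the law that replaces it. The setting is a smooth network with squared loss, bounded data and additive white noise, and a system within $O(t^{-1/2})$ of a smaller regular network, where $t$ is the number of examples. When learning starts near the critical value and the learning coefficient $\varepsilon$ tends to zero, no faster than $t^{-1/2}$, the rescaled redundant weights converge to an explicit diffusion governed by $\varepsilon\sqrt t$. We solve its long-time behavior for a three-layer perceptron with $d$ white inputs, $d$ outputs and small balanced initial weights of sufficient rank. It keeps at least $\lfloor d/2\rfloor$ linearly independent hidden units even when the outputs are pure noise, and exactly $\lfloor d/2\rfloor$ with high probability when $\varepsilon\sqrt t$ is a large constant. For quadratic units whose inputs have normal moments up to order four, the fraction is one quarter. The effective number of parameters at a critical value can depend on $\varepsilon\sqrt t$, so no single limiting value of the classical trace is valid. We give a criterion whose limiting error has mean zero throughout this setting.**

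## I. Introduction

A neural network is usually built with more hidden units than its task requires, because the required number is unknown. It is then trained by stochastic descent on a finite set of examples. To judge the result, we need to know what learning does with the extra units and how much they add to the generalization error.

Murata, Yoshizawa and Amari [1] answered the second question for regular models. They showed that the learned parameter is approximately normal, and that the generalization error exceeds the training error on average by $\mathrm{tr}(GQ^{-1})/t$. Here $G$ is the covariance of the gradient of the loss and $Q$ is its mean Hessian. This correction does not depend on the learning coefficient, and it defines their Network Information Criterion (NIC). They noted that $Q$ degenerates at the *critical values* where units vanish or coincide, and suggested that a limit of the trace would remain valid there.

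Critical values are unavoidable when a model has too many units. Their statistical theory has been developed mainly for maximum likelihood and Bayes estimators [2], [3]. Stochastic descent differs from both, because the noise acting on a redundant weight shrinks with that weight. Recent studies show that such noise can remove units [5]–[8]. This suggests that learning might find the right number of hidden units by itself.

The present paper determines that number exactly for two standard architectures with isotropic data, in the limit of a small learning coefficient. The noise removes one fixed fraction of the possible redundant units and *sustains* the rest. In a perceptron with $d$ inputs and $d$ outputs, started from balanced weights, the $i$th independent unit has growth rate

$$\frac d2-i+\mu_i ,$$

where $\mu_i$ is the contribution of the training set. We prove that $\mu_i>0$ for $i<d$. Hence no training set can bring the number of units below $\lfloor d/2\rfloor$, provided learning starts with that many.

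Section II defines critical values and states the assumptions. Section III gives the limit law of learning for a general smooth network of any depth. Section IV solves it for the two architectures. Section V returns to general networks and gives the relation between training and generalization errors, together with a criterion. Proofs are in the Appendix.

## II. Critical Values and Learning Rule

A network computes a vector $f(\mathbf x,\theta)$, infinitely differentiable in $(\mathbf x,\theta)$. The loss is

$$\ell(\mathbf x,\mathbf y,\theta)=\tfrac12|\mathbf y-f(\mathbf x,\theta)|^2 .$$

Let $D(\theta)$ be its expectation under the system, and $D^*(\theta)$ its mean over $t$ independent examples. For functions of the input, write $\langle g,g'\rangle=E[g(\mathbf x)\cdot g'(\mathbf x)]$.

*Definition 1:* Let $\theta=(v,u)\in\mathbf R^{m_0}\times\mathbf R^{m_1}$ be coordinates obtained by translating and rotating the weights. The origin is a *critical value* with redundant part $u$ if

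$$\nabla_u f(\mathbf x,v,0)=0\qquad\text{for all }\mathbf x,v. \tag{1}$$

We call $f(\mathbf x,v,0)$ the *reduced network*.

Suppose that several units of a layer have the same incoming and outgoing weights. Then (1) holds by symmetry, with $u$ their deviations from the mean. Suppose instead that the activation vanishes at zero and all weights of some units are zero. Then (1) holds with $u$ the weights of those units. The two cases may be combined, in any layers.

We assume the following throughout.

1. The system is $\mathbf y=f(\mathbf x,0)+t^{-1/2}h(\mathbf x)+\xi$, where $\mathbf x$, $h$ and $\xi$ are bounded.
2. The noise $\xi$ is independent of $\mathbf x$, with mean zero and covariance $I$.
3. The reduced network is regular. That is, with $\phi_a=\partial_{v_a}f(\cdot,0)$, the matrix $Q_{ab}=\langle\phi_a,\phi_b\rangle$ is nonsingular. The case $m_0=0$ is allowed.

The function $h$ need not be realizable. Its scale $t^{-1/2}$ is the one at which the usefulness of an extra unit is in doubt. Any other scalar noise variance reduces to 2) by rescaling.

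*Definition 2:* At each step an example $(\mathbf x_n,\mathbf y_n)$ is drawn with replacement from the training set, and

$$\theta_{n+1}=\theta_n-\varepsilon\nabla\ell(\mathbf x_n,\mathbf y_n,\theta_n),\qquad \theta_0=\sqrt\varepsilon\,(V_0,U_0), \tag{2}$$

where $(V_0,U_0)$ is fixed. We take the limit

$$t\to\infty,\qquad \varepsilon\to0,\qquad \varepsilon\sqrt t\to c\in(0,\infty]. \tag{3}$$

This is the resampling plan of [1]. The initial distance $\sqrt\varepsilon$ is the size of its stationary fluctuation in a regular model.

## III. Asymptotic Behavior of Learning

The regular part $v$ relaxes in about $1/\varepsilon$ steps, whereas the redundant part $u$ needs about $1/\varepsilon^2$. To describe the slower motion, put

$$M=\nabla_u^2f(\cdot,0),\qquad M'_a=\partial_{v_a}\nabla_u^2f(\cdot,0),\qquad \psi_{ab}=\partial_{v_a}\partial_{v_b}f(\cdot,0).$$

The entries of $M$ and $M'_a$ are functions of $\mathbf x$, and inner products with them are taken entrywise. Decompose

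$$M=\sum_aK_a\phi_a+M^\perp,\qquad M^\perp=\sum_{j=1}^pM_je_j. \tag{4}$$

Here $K_a$ and $M_j$ are constant symmetric matrices, and the $e_j$ are orthonormal functions orthogonal to every $\phi_a$. Define

$$w_j(U)=\tfrac12U^TM_jU$$

and

$$C=\frac14\sum_a\langle\psi_{aa},M^\perp\rangle+\frac12\sum_a\langle\phi_a,M'_a\rangle+\frac12\sum_{a,b}\Big(Q_{ab}K_aK_b-\langle\phi_b,\psi_{ab}\rangle K_a\Big). \tag{5}$$

*Theorem 1:* Under (3), the process $\varepsilon^{-1/2}u_{\lfloor s/\varepsilon^2\rfloor}$ converges in law, on every bounded interval of $s$, to the solution of the Itô equation

$$dU=\sum_{j=1}^pM_jU\,\big\{dB_j+(Y_j-w_j(U))\,ds\big\}-CU\,ds,\qquad U(0)=U_0. \tag{6}$$

Here $B$ is a standard Brownian motion and

$$Y_j=\frac{\zeta_j+\langle h,e_j\rangle}{c}, \tag{7}$$

where $\zeta$ is a standard normal vector independent of $B$. For $c=\infty$, $Y=0$.

The proof is in Appendix A. The vector $\zeta$ is the sampling error of the training set, and $B$ is the noise of resampling. The function $\varepsilon\sum_jw_je_j$ is the output of the redundant weights that the reduced network cannot compensate. The matrix $C$ is the mean effect of the rapid fluctuation of $v$.

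Whether the redundant weights can disappear is decided by the linear part of (6). Let $\Phi(s)$ be the fundamental matrix of $dU=\sum_jM_jU\,dB_j-CU\,ds$.

*Lemma 1:* If $\sup_{|z|=1}E\log|\Phi(S)z|<0$ for some $S$, then $P(U(s)\to0\mid Y)$ tends to one as $(Y,U_0)\to0$. If $\inf_{|z|=1}E\log|\Phi(S)z|>0$ for some $S$, then this probability is zero for all sufficiently small $Y$ and all $U_0\ne0$.

This is a form of the classical linearization principle [12], and is proved in Appendix B. It does not say how many units remain in the second case. For that we must solve the nonlinear equation.

## IV. The Number of Hidden Units

### A. Three-Layer Perceptrons

Consider a perceptron with $d$ inputs, $H$ hidden units and $d$ outputs,

$$f(\mathbf x)=\beta\,\sigma(\alpha^T\mathbf x),\qquad \alpha,\beta\in\mathbf R^{d\times H}.$$

The activation acts componentwise and satisfies $\sigma(0)=0$ and $\sigma'(0)=1$. Examples are $\tanh$ and the identity. Assume $E[\mathbf x\mathbf x^T]=I$, and take the critical value $\alpha=\beta=0$.

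The functions $e_j$ are the $d^2$ maps that send one input coordinate to one output coordinate, and $C=0$. Keeping the letters $\alpha,\beta$ for the rescaled weights, we can write (6) as

$$d\alpha=\{dB+(Y-W)ds\}^T\beta,\qquad d\beta=\{dB+(Y-W)ds\}\alpha,\qquad W=\beta\alpha^T. \tag{8}$$

Here $B$ is a $d\times d$ Brownian matrix, and $Y=(\zeta+E[h(\mathbf x)\mathbf x^T])/c$ with $\zeta$ a standard normal matrix.

To leading order the network computes $\varepsilon W\mathbf x$. The rank of $W$ is the least number of hidden units that realizes this map, and it is the number we count.

The weights are *balanced* if $\alpha^T\alpha=\beta^T\beta$. By Itô's formula,

$$(\alpha^T\alpha-\beta^T\beta)(s)=e^{-sd}\,(\alpha^T\alpha-\beta^T\beta)(0). \tag{9}$$

Thus balance is preserved, and any imbalance decays exponentially. We write $\|Y\|$ for the operator norm.

*Theorem 2:* Fix any matrix $Y$, and start (8) from balanced weights of rank $k$. As $s\to\infty$, $W(s)$ converges in law to a matrix $W_\infty$ whose rank is almost surely

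$$r=\#\{i\le k:\lambda_i>0\},\qquad \lambda_i=\frac d2-i+\mu_i. \tag{10}$$

The constants $\mu_i$ are defined in (23). They satisfy $|\mu_i|\le\|Y\|$, and $\mu_i>0$ whenever $Y\ne0$ and $i<d$. Moreover:

1. For every $Y\neq0$, $\;r\ge\min\{k,\lfloor d/2\rfloor\}$.
2. If $0<\|Y\|\le\frac12$, then $r=\min\{k,\lfloor d/2\rfloor\}$.
3. If $Y=0$, then $r=\min\{k,\lfloor(d-1)/2\rfloor\}$. The nonzero singular values of $2W_\infty$ are distributed as the eigenvalues of an $r\times r$ standard Wishart matrix with $d-r-1$ degrees of freedom.

The proof is in Appendix C. Together with Theorem 1, it describes the learning rule (2) when the limit (3) is taken first and $s\to\infty$ second.

For finite $c$, $Y$ is nonzero almost surely, so 1) always applies. If $h=0$ and $c\geq4\sqrt d$, the standard tail bound for the norm of a normal matrix shows that 2) applies with probability at least

$$1-\exp\{-\tfrac12(c/2-2\sqrt d)^2\}.$$

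For example, take a linear network with 100 inputs, 100 hidden units and 100 outputs, trained on pure noise. The system needs no hidden unit, and the least squares solution uses 100. From balanced weights of full rank, and with $c$ large, stochastic descent keeps 50 with high probability.

The mechanism is visible for a single unit. Under the noise alone, its incoming weight is a $d$-dimensional Brownian motion run at a speed set by its outgoing weight. Such a motion can reach zero when $d=1$, but escapes from zero when $d\ge3$. Each further unit must grow in a direction independent of the earlier ones, which lowers its rate by one.

### B. Quadratic Units

The phenomenon also occurs with one output and arbitrary $U_0$. Consider

$$f(\mathbf x)=v+\sum_{i=1}^H\sigma(u_i\cdot\mathbf x),\qquad \sigma(0)=\sigma'(0)=0,\quad\sigma''(0)=1,$$

at the origin. Assume that $\mathbf x\in\mathbf R^d$ has the moments of $N(0,I)$ up to order four. Then $K_1=I$ and $C=I/2$. The $e_j$ are the functions $\mathrm{tr}\{A_j(\mathbf x\mathbf x^T-I)\}/\sqrt2$, where the $A_j$ form an orthonormal basis of the symmetric matrices. For $U\in\mathbf R^{d\times H}$, equation (6) becomes

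$$dU=\big\{\sqrt2\,dB+(\sqrt2\,Y-UU^T-\tfrac12I)\,ds\big\}U, \tag{11}$$

with $B=\sum_jB_jA_j$ and $Y=\sum_jY_jA_j$.

*Theorem 3:* Fix $Y$, and start (11) from any $U_0$ of rank $k$. Then $UU^T$ converges in law as $s\to\infty$. The rank of the limit is almost surely

$$\#\{i\le k: d/2-2i+\mu_i>0\},$$

for constants with $|\mu_i|\le\sqrt2\|Y\|$. In particular, if $d$ is not a multiple of four and $\|Y\|\le1/3$, the rank is $\min\{k,\lfloor d/4\rfloor\}$.

The proof is in Appendix D.

## V. Information Criterion at Critical Values

We return to a general network satisfying the assumptions of Section II. Let $\varepsilon=c/\sqrt t$ with $c$ finite. Fix $s>0$ and put $n=\lfloor s/\varepsilon^2\rfloor$. To remove the rapid fluctuation of $v$, average the loss along the run:

$$\bar\ell(\mathbf x,\mathbf y)=\frac1n\sum_{i<n}\ell(\mathbf x,\mathbf y,\theta_i).$$

Let $\bar D$ and $\bar D^*$ be the corresponding generalization and training errors. Put $\Delta_t=D(0)-D^*(0)$. This term has mean zero and is common to all models containing $f(\cdot,0)$, so it cancels in hierarchical comparisons, as in [1].

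Now run (2) twice on the same training set, from the same initial value, with independent resampling. Let $n_i,n'_i$ be the numbers of times example $i$ is drawn in the two runs. Let $\bar\ell_i,\bar\ell'_i$ be its averaged losses. Define

$$\hat m=\frac12\sum_{i=1}^t(n'_i-n_i)(\bar\ell_i-\bar\ell'_i). \tag{12}$$

*Theorem 4:* The variables $t(\bar D-\bar D^*-\Delta_t)$ and $\hat m$ converge jointly in law. Their limits are integrable and have the same mean,

$$m^*(c,s)=m_0+c\sum_{j=1}^pE\Big[\zeta_j\,\frac1s\int_0^sw_j(U(\tau))\,d\tau\Big]. \tag{13}$$

The proof is in Appendix E. It leads to the criterion

$$\mathrm{NIC}_{\rm crit}=\bar D^*+\frac{\hat m}{t}. \tag{14}$$

Apart from the common term $\Delta_t$, its error at order $1/t$ has a limit law of mean zero, for every $h$, $c$ and $s$. Computing it requires no matrix inversion and no knowledge of which units are redundant. In a regular model the sum in (13) is empty, and $m^*=m_0=\mathrm{tr}(GQ^{-1})$.

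At a critical value, $m^*$ can depend on the learning coefficient even after long training. Take (8) with $d=H=1$, $h=0$ and $\alpha(0)=\beta(0)\ne0$. Direct integration gives

$$\int_0^sW\,d\tau=\frac12\log\Big(1+2W(0)\int_0^se^{2B(\tau)+(2Y-1)\tau}d\tau\Big).$$

After division by $s$, this converges to $(Y-\frac12)_+$ and is bounded in $L^2$ for $s\ge1$. Therefore

$$\lim_{s\to\infty}m^*(c,s)=E[\zeta(\zeta-c/2)_+]=P(\zeta>c/2). \tag{15}$$

Hence no number determined by the network and the system alone can be the effective dimension for all $c$. In particular, no single limiting value of $\mathrm{tr}(GQ^{-1})$ can serve.

## VI. Discussion

Amari, Park and Ozeki [4] showed that singularities have a strong effect on the dynamics of learning. Li, Wang and Arora [9] obtained a diffusion on the time scale $1/\varepsilon^2$ along a smooth manifold of minima with a nondegenerate normal Hessian. Theorem 1 treats critical values where that hypothesis fails, and it retains the sampling error of the training set. Zhang, Mao and Mukherjee [10] derived scaling limits at flat minima. Those limits are driven by the gradient noise at the minimum, which is zero in the directions studied here.

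Chen *et al.* [5] gave a sufficient condition for attraction to smaller networks, and analyzed linear networks under assumptions that decouple the singular modes. Ziyin *et al.* used Lyapunov exponents to study attraction to saddles [6], and derived noise balance and the stationary law of a diagonal network [7]. Varre, Sagitova and Flammarion [8] proved that noise produces rank deficiency in linear networks. Theorem 2 solves the coupled matrix problem and gives the exact rank. Its lower bound shows where the removal of units stops.

For linear activation, (8) is also an exact rescaling of the usual diffusion model of learning with white label noise and whitened inputs. In that model $Y$ is the least squares matrix divided by $\varepsilon$. Since Theorem 2 allows every $Y$, its lower bound holds there for every nonzero least squares matrix and every learning coefficient, given balanced initial weights.

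Several ideas in the proofs have earlier sources. Fukumizu [13] solved balanced batch learning by a Riccati equation. The collapse of a Riccati solution onto the unstable subspace is known in Kalman filtering [14]. Equally spaced exponents of isotropic matrix products appear in [15], and the Wishart law is a relative of the matrix Dufresne identity [16]. Our proof that $\mu_i>0$ adapts to a chain of frames the identity between exponents and Fisher information of Bedrossian, Blumenthal and Punshon-Smith [17]. Covariances with resampling counts, as in (12), were used by Efron [18].

The results have the following limits. Theorem 1 is local and concerns $O(1/\varepsilon^2)$ steps; we have not interchanged $\varepsilon\to0$ with infinite training time. The fractions one half and one quarter depend on the stated isotropy. Theorem 2 is proved only for balanced initial weights. Theorem 4 concerns the means of limit laws, and convergence of the finite-sample means would need further integrability conditions.

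## VII. Conclusion

We have extended the theory of learning by resampling to critical values. Under the assumptions of Section II, the redundant weights follow the diffusion (6), and $\varepsilon\sqrt t$ sets the balance between the training set and the noise of learning. In the two isotropic architectures solved here, strong learning noise sustains one half or one quarter of the possible independent units, although the system may need none. Stochastic descent therefore does not in general determine the number of hidden units by itself. The criterion (14) measures the cost of the units it keeps.

## Appendix

### A. Proof of Theorem 1

Let $E^*$ be the mean over the training set. Put $\mathbb G=\sqrt t(E^*-E)$ and $\eta=\mathbf y-f(\mathbf x,0)$. Only finitely many bounded functions $g(\mathbf x,\xi)$ occur below, namely products of $\xi$, $h$ and Taylor coefficients of $f$. By the central limit theorem and Skorokhod's representation, we may fix a sequence of training sets along which all $\mathbb Gg$ converge. Put $\zeta_j=\lim\mathbb G(\xi\cdot e_j)$. Since $t^{-1/2}=O(\varepsilon)$,

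$$E^*g=Eg+O(\varepsilon),\qquad E^*[\eta\cdot g(\mathbf x)]=O(\varepsilon),\qquad \varepsilon^{-1}E^*[\eta\cdot e_j]\to Y_j.$$

Write $(v,u)=\sqrt\varepsilon(V,U)$. Let $\Delta$ denote a one-step increment and $E_n$ its conditional mean. Repeated indices $a,b$ are summed.

*1) Size of $V$.* Stop when $|U|>R$ or $|v|>\delta$, where $R$ is large and $\delta$ is small. Before stopping,

$$E_n\Delta V=-\varepsilon QV+O(\varepsilon\delta|V|+\varepsilon^{3/2}),\qquad |\Delta V|=O(\sqrt\varepsilon).$$

As $Q$ is positive definite, for each integer $q\geq1$ there is $\gamma>0$ with

$$E_n|V+\Delta V|^{2q}\le(1-\gamma\varepsilon)|V|^{2q}+O(\varepsilon).$$

Thus all moments of $V$ are bounded up to the stopping time. By a union bound over $O(\varepsilon^{-2})$ steps, $|V|\le\varepsilon^{-1/20}$ up to that time with probability tending to one. We also stop if this inequality fails.

Below, $O_*(\varepsilon^\nu)$ means $O(\varepsilon^\nu(1+|V|)^6)$. In particular, it is $o(\varepsilon^{\nu-1/2})$.

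*2) Expansion.* By (1),

$$f-f(\cdot,0)=\sqrt\varepsilon\,V_a\phi_a+\varepsilon f_2+O_*(\varepsilon^{3/2}),\qquad f_2=\tfrac12(V_aV_b\psi_{ab}+U^TMU),$$

$$\nabla_uf=\sqrt\varepsilon\,MU+\varepsilon\{V_aM'_aU+P(U)\}+O_*(\varepsilon^{3/2}),$$

where $P$ is quadratic in $U$. In the terms multiplied by $\eta$, expand one order further and use $E^*[\eta\cdot g]=O(\varepsilon)$. This gives

$$\begin{aligned}E_n\Delta U={}&\varepsilon E^*[\eta\cdot M]U-\varepsilon^{3/2}(QV)_aK_aU\\&-\varepsilon^2\big\{\langle f_2,M\rangle U+V_b\langle\phi_b,V_aM'_aU+P(U)\rangle\big\}+O_*(\varepsilon^{5/2}),\end{aligned} \tag{16}$$

$$E_n\Delta V_a=\sqrt\varepsilon E^*[\eta\cdot\phi_a]-\varepsilon(QV)_a-\varepsilon^{3/2}\big\{\langle f_2,\phi_a\rangle+V_b\langle V\!\cdot\!\phi,\psi_{ab}\rangle\big\}+O_*(\varepsilon^2). \tag{17}$$

Also,

$$E_n[\Delta V\Delta V^T]=\varepsilon Q+O_*(\varepsilon^{3/2}),\qquad E_n[\Delta V_a\Delta U]=\varepsilon^{3/2}Q_{ab}K_bU+O_*(\varepsilon^2).$$

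Set $\tilde U=U-\sqrt\varepsilon\,V_aK_aU$. The terms of order $\varepsilon^{3/2}$ in its drift cancel, and

$$E_n\Delta\tilde U=\varepsilon^2\Big\{\sum_j(Y_j-w_j(U))M_jU+\Gamma(V,U)\Big\}+o(\varepsilon^2),$$

where

$$\begin{aligned}\Gamma={}&-\tfrac12V_aV_b\langle\psi_{ab},M^\perp\rangle U-V_b\langle\phi_b,V_aM'_aU+P(U)\rangle\\&+V_b\langle V\!\cdot\!\phi,\psi_{ab}\rangle K_aU+\{V_a(QV)_b-Q_{ab}\}K_aK_bU.\end{aligned}$$

The martingale increment of $\tilde U$ is $\sum_jM_jU\,\Delta B^\varepsilon_j+O_*(\varepsilon^{3/2})$, where

$$\Delta B^\varepsilon_j=\varepsilon\big(\eta\cdot e_j-E^*[\eta\cdot e_j]\big).$$

*3) Averaging.* The operator $\mathcal A=-QV\cdot\nabla_V+\frac12\mathrm{tr}(Q\nabla_V^2)$ has invariant law $N(0,I/2)$. Under this law the mean of $\Gamma$ is $-CU$, by (5). The operator is invertible on centered polynomials of degree at most two. Hence there is a polynomial $\chi(V,U)$, of degree at most two in $V$, with $\mathcal A\chi=\Gamma+CU$.

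The expansions above give

$$E_n\Delta\chi=\varepsilon\mathcal A\chi+O_*(\varepsilon^{3/2}),\qquad \Delta\chi=O_*(\sqrt\varepsilon). \tag{18}$$

So $\tilde U-\varepsilon\chi$ has the drift of (6), with error $o(\varepsilon^2)$ per step. It differs from $U$ by $o(1)$. Its additional martingale increments are $o(\varepsilon)$, and their sum is negligible by Doob's inequality.

*4) Limit.* Up to the stopping time, $U$ therefore satisfies the Euler scheme for (6) driven by $B^\varepsilon$, with a cumulative error that is uniformly $o_P(1)$. By the functional central limit theorem, $B^\varepsilon$ converges to a standard Brownian motion along each fixed sequence of training sets. This also gives its independence from $\zeta$.

The coefficients of (6) are locally Lipschitz. The cubic term contributes $-4\sum_jw_j^2\le0$ to the drift of $|U|^2$. Hence the solution is unique and global, and

$$E\big[|U(s)|^{2q}\mid Y\big]\le|U_0|^{2q}\exp\{c_q(1+|Y|)s\}. \tag{19}$$

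The stability theorem for stochastic equations [11, Th. 5.4] applies, since the drivers are martingales with bounded expected quadratic variation, the coefficients are continuous, and the limit equation has a unique global solution. It gives joint convergence of $(U,B^\varepsilon)$ up to exit from the ball of radius $R$. Letting $R\to\infty$ completes the proof. □

### B. Proof of Lemma 1

Add to the equation for $\Phi$ an adapted drift matrix of norm at most $\delta$. The process $\log|U|$ then has bounded drift and volatility, so its oscillation over an interval of length $S$ has bounded second moment. By Gronwall's inequality, its conditional mean increment approaches that of the unperturbed equation as $\delta\to0$, uniformly in the initial direction and in the added drift. For small $\delta$, this mean is at most $-\gamma<0$ in the first case and at least $\gamma>0$ in the second.

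Apply this to (6) with $Y$ small and $w$ truncated outside a small ball around $U=0$. In the first case, the martingale strong law gives $U\to0$. The Hájek–Rényi inequality shows that $\sup_s\log(|U(s)|/|U_0|)$ is tight, uniformly in $U_0$ and small $Y$. As $U_0\to0$, the probability of ever reaching the truncation therefore tends to zero.

In the second case, the truncated process tends to infinity from every nonzero point. The original process never hits zero, because it solves a linear equation with continuous coefficients. It therefore leaves the small ball after any given time, almost surely. □

### C. Proof of Theorem 2

*1) Reduction to a linear equation.* Equation (8) is unchanged when $\alpha$ and $\beta$ are multiplied on the right by the same orthogonal matrix. We may thus assume that they have $k$ columns. Put $Z(s)=B(s)+Ys$, and solve

$$d\alpha^\circ=dZ^T\beta^\circ,\qquad d\beta^\circ=dZ\,\alpha^\circ \tag{20}$$

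from the same initial value. This solution is balanced, as in (9). The matrix $\Sigma=\alpha^{\circ T}\alpha^\circ=\beta^{\circ T}\beta^\circ$ is nonsingular, because a linear flow is invertible.

Let $\dot R=-RR^T\Sigma R$ and $R(0)=I$. Substitution shows that $(\alpha^\circ R,\beta^\circ R)$ solves (8), and that $(RR^T)^{-1}=I+2\int_0^s\Sigma\,d\tau$.

Write $\alpha^\circ=aT$ and $\beta^\circ=bT$, where $T$ is upper triangular with positive diagonal, and $a,b$ have orthonormal columns $a_i,b_i$. Then $W=bJ^{-1}a^T$ with

$$J_s=T_s^{-T}\Big(I+2\int_0^sT_\tau^TT_\tau\,d\tau\Big)T_s^{-1}.$$

With $T_{\tau,s}=T_\tau T_s^{-1}$, for any $s_0\le s$,

$$J_s=T_{s_0,s}^TJ_{s_0}T_{s_0,s}+2\int_{s_0}^sT_{\tau,s}^TT_{\tau,s}\,d\tau. \tag{21}$$

*2) Motion of the frames.* Complete the initial $a,b$ to orthogonal $d\times d$ matrices, and $T$ by an identity block, and evolve all columns by (20). The first $k$ columns are unaffected. The pair $(a,b)$ moves in a connected component of $O(d)\times O(d)$.

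The Stratonovich form of (20) has the additional drift $-\frac d2(\alpha^\circ,\beta^\circ)$, which does not move the frames. For a fixed matrix $A$, the velocity $(A^T\beta^\circ,A\alpha^\circ)$ induces

$$\dot a=A^Tb-a\Theta,\qquad \dot b=Aa-b\Theta,\qquad \dot T=\Theta T.$$

Here $\Theta$ is upper triangular, with $\Theta_{ii}=\omega_{ii}$ and $\Theta_{ij}=\omega_{ij}+\omega_{ji}$ for $i<j$, where $\omega_{ij}(A)=b_i^TAa_j$.

For $i<j$, let $R_{ij}$ be the rotation field $\dot a_i=a_j$, $\dot a_j=-a_i$. Let $R'_{ij}$ be the same field for $b$. The velocity of the frames is then

$$X_A=\sum_{i<j}\big(\omega_{ij}(A)R_{ij}+\omega_{ji}(A)R'_{ij}\big).$$

The $\omega_{ij}$ are orthonormal linear forms in $A$. Summing over an orthonormal basis of matrices $A$ therefore gives

$$\sum_AX_A\,\omega_{ij}(A)=2(d-i)\,\delta_{ij}.$$

The case $i\neq j$ shows that the generator of $(a,b)$ is $\frac12\mathcal D+X_Y$, where $\mathcal D=\sum_{i<j}(R_{ij}^2+R_{ij}'^2)$ is the bi-invariant Laplacian. The case $i=j$ gives

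$$d\log T_{ii}=\Big(\frac d2-i+b_i^TYa_i\Big)ds+b_i^T\,dB\,a_i. \tag{22}$$

The frame process is elliptic on a compact connected manifold. It has a unique stationary density $\rho$, which is smooth and positive, and it converges to that law in total variation. Define

$$\mu_i=\int b_i^TYa_i\;\rho, \tag{23}$$

where integrals are taken with respect to normalized Haar measure. Then $|\mu_i|\le\|Y\|$. By (22) and the ergodic theorem, $s^{-1}\log T_{ii}(s)\to\lambda_i$ almost surely from every initial frame.

The $\lambda_i$ are nonincreasing. To see this, interchange columns $i$ and $i+1$ of both initial weight matrices, and change the sign of one of these columns. The frames stay in the same component. The new $T_{ii}$ is the distance of the old column $i+1$ from the span of the first $i-1$ columns, so it is at least the old $T_{i+1,i+1}$. Thus $\lambda_i\ge\lambda_{i+1}$.

*3) Positivity of $\mu_i$.* Let $\rho_i$ be the marginal density of the first $i$ columns of $a$ and $b$, with $\rho_0=1$. Put

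$$I_i=\int\frac{|\nabla\rho_i|^2}{\rho_i}.$$

Let $X^{(i)}$ consist of the terms of $X_Y$ whose smaller index is at most $i$. Since $\Theta$ is triangular, the first $i$ columns form a diffusion by themselves, with generator $\frac12\mathcal D+X^{(i)}$. Hence

$$\tfrac12\mathcal D\rho_i=\mathrm{div}(\rho_iX^{(i)}). \tag{24}$$

The rotation fields have zero divergence, and $R_{lj}\omega_{lj}=R'_{lj}\omega_{jl}=-\omega_{ll}$ for $l<j$. Therefore

$$\mathrm{div}X^{(i)}=-2\sum_{l\le i}(d-l)\,b_l^TYa_l.$$

Multiply (24) by $\log\rho_i$ and integrate by parts. The result is $I_i=4\sum_{l\le i}(d-l)\mu_l$, so

$$4(d-i)\mu_i=I_i-I_{i-1}. \tag{25}$$

Now $\rho_{i-1}$ is the average of the translates of $\rho_i$ under rotations of the last $d-i+1$ columns of $a$ and of $b$. These rotations are isometries, and Fisher information is convex. Hence $I_{i-1}\le I_i$.

Equality requires all the translates to have the same logarithmic gradient. They are probability densities on a connected manifold, so they are then equal, and $\rho_i=\rho_{i-1}$. In that case $X^{(i)}\rho_i=X^{(i-1)}\rho_{i-1}$, and subtracting (24) for $i-1$ from (24) for $i$ gives

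$$(d-i)\,b_i^TYa_i\,\rho_i\equiv0.$$

For $i<d$ this forces $Y=0$. Thus $\mu_i>0$ whenever $Y\ne0$ and $i<d$.

*4) Convergence and rank.* Restrict $T$ again to its leading $k\times k$ block. Take a two-sided stationary version of the frames and of the increments of $B$; it is ergodic. Normalize $T_0=I$. Let $\mathcal E$ be the span of the first $r$ coordinate vectors, with $r$ as in (10). We claim that, almost surely,

$$\int_{-\infty}^0|T_\tau z|^2d\tau<\infty\quad\Longleftrightarrow\quad z\in\mathcal E. \tag{26}$$

Over unit intervals, the increments of $T$ and their inverses have all moments. The Lyapunov exponents of a stationary ergodic triangular product with this property are the growth rates of its diagonal entries [19]. Since $\lambda_1,\dots,\lambda_r>0$, the restriction of $T_\tau$ to $\mathcal E$ decays exponentially as $\tau\to-\infty$. This proves one direction.

If $z\notin\mathcal E$, let $i>r$ be the index of its last nonzero coordinate. Then $|T_\tau z|\ge T_{ii}(\tau)|z_i|$. Consider the stationary process

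$$\Lambda_s=T_{ii}(s)^{-2}\int_{-\infty}^sT_{ii}(\tau)^2d\tau.$$

If it were finite with positive probability, it would be finite almost surely by ergodicity. We would then have

$$2\log T_{ii}(s)+\log\Lambda_s-\log\Lambda_0=\int_0^s\Lambda_\tau^{-1}d\tau.$$

Dividing by $s$ and taking limits in probability gives $2\lambda_i=E\Lambda_0^{-1}>0$. This contradicts $i>r$ and proves (26), including the case $\lambda_i=0$.

Let $J_\infty=2\int_{-\infty}^0T_\tau^TT_\tau\,d\tau$, regarded as a positive definite form on $\mathcal E$. Use (21) on the interval $[-s,0]$, with any initial matrix between $0$ and $LI$, and write

$$y^TJ^{-1}y=\sup_z\,(2y\cdot z-z^TJz).$$

For a lower bound, restrict $z$ to $\mathcal E$, where the initial term of (21) tends to zero. For an upper bound, discard the initial term. The functions of $z$ then decrease with $s$ and have compact upper level sets. By (26), their limit is $-\infty$ outside $\mathcal E$. The two bounds therefore have the same limit, and

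$$J^{-1}\to J_\infty^{-1}\oplus0$$

almost surely, uniformly over these initial matrices.

For the original process, choose $s_0$ so large that the frames at time $s_0$ are within $\delta$ of stationarity in total variation. Then choose $L$ so that $J_{s_0}\le LI$ with probability at least $1-\delta$. Couple with the stationary version from time $s_0$, and let $\delta\to0$. It follows that $W(s)$ converges in law to

$$W_\infty=b\,(J_\infty^{-1}\oplus0)\,a^T,$$

which has rank $r$.

Statement 1) follows from Step 3. Statement 2) follows because $d/2-i\le-\frac12$ for $i>\lfloor d/2\rfloor$.

*5) The case $Y=0$.* Here $\mu_i=0$, which gives the stated rank. The limit involves only the first $r$ columns, so we may take $k=r\geq1$. The nonzero singular values of $W$ are the eigenvalues of $S=\alpha^T\alpha$, and (8) gives

$$dS=2S^{1/2}\,dB'\,S^{1/2}+(d\cdot S-2S^2)\,ds. \tag{27}$$

Here $B'$ is a standard Brownian motion in the symmetric $r\times r$ matrices.

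Put $\nu=d-r-1$, and consider the Stratonovich equation on $GL(r)$

$$dL=(\circ\,dB')L+(\tfrac\nu2I-LL^T)L\,ds.$$

Since $(dB')^2=\frac{r+1}2I\,ds$, the matrix $L^TL$ also satisfies (27). The process $L$ does not explode or become singular, because its cubic term is dissipative and it solves a linear equation with continuous coefficients.

Let $X_j$ be the vector fields $L\mapsto A_jL$, where the $A_j$ form an orthonormal basis of the symmetric matrices. The generator of $L$ is

$$\frac12\sum_j\big\{X_j^2+(X_j\log\pi)X_j\big\},\qquad \pi(L)=|\det L|^\nu e^{-\mathrm{tr}L^TL}.$$

The $X_j$ preserve Haar measure, so $\pi$ is a symmetrizing density. Its image under $L\mapsto L^TL$ has Lebesgue density proportional to

$$(\det S)^{(\nu-r-1)/2}e^{-\mathrm{tr}S}.$$

This is integrable because $d>2r$. It is therefore a stationary law of (27), under which $2S$ is standard Wishart with $\nu$ degrees of freedom. Starting from this law and applying Step 4 identifies the limit. □

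### D. Proof of Theorem 3

Let $U^\circ$ solve (11) without the term $UU^T$, and write $U^\circ=aT$. Step 1 of Appendix C applies with $\Sigma=U^{\circ T}U^\circ$. It gives $UU^T=aJ^{-1}a^T$, with $J$ as in (21).

There is now one frame. With $Z=B+Ys$, its rotation $R_{ij}$ is driven by $\sqrt2\,a_j^T(\circ\,dZ)a_i$. The frame is therefore an elliptic diffusion on a component of $O(d)$.

The scalar drift in the Stratonovich form is $-(d+2)/2$. The Itô correction of $\sqrt2\,a_i^T(\circ\,dB)a_i$ is $(d-i)-(i-1)$. Hence

$$d\log T_{ii}=\Big(\frac d2-2i+\sqrt2\,a_i^TYa_i\Big)ds+\sqrt2\,a_i^T\,dB\,a_i.$$

Let $\mu_i$ be the stationary mean of $\sqrt2\,a_i^TYa_i$. The ordering argument in Step 2, and the whole of Step 4, use only triangularity, the moment bounds and the ergodic properties of the frame. They apply unchanged.

Finally, if $d$ is not a multiple of four, then $|d/2-2i|\ge\frac12>\sqrt2/3$ for every $i$. □

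### E. Proof of Theorem 4

We keep the notation of Appendix A, and use a bar for the average over the run. Extend $e_1,\dots,e_p$ by an orthonormal basis $e_{p+1},\dots,e_{p+m_0}$ of the span of the $\phi_a$. Define $\zeta_j$, $Y_j$ and $B_j$ for the new indices in the same way.

Applying (18) to the solutions of $\mathcal A\chi=V_aV_b-\frac12\delta_{ab}$ shows that $\overline{VV^T}\to I/2$ in probability. Next, sum the increments of $V$ using (17), and divide by $n\varepsilon^{3/2}$. The boundary term is $O_*(\sqrt\varepsilon)$, and we obtain

$$\frac{\bar v_a}{\varepsilon}\,\phi_a+\frac12\overline{U^TK_aU}\,\phi_a=\sum_{j>p}\Big(Y_j+\frac{B^\varepsilon_j(s)}s\Big)e_j+g_1+o_P(1). \tag{28}$$

Here $g_1$ is a nonrandom element of the span of the $\phi_a$.

Expand $\ell$ in $\theta$ through order four, average, and substitute (28). The terms containing $K_a$ cancel, and

$$\bar\ell-\ell(\cdot,0)=\varepsilon\Big\{g_0-\sum_jF_j^\varepsilon\;\xi\cdot e_j\Big\}+\mathcal R_1+\mathcal R_2. \tag{29}$$

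The function $g_0(\mathbf x,\xi)$ is nonrandom. The remainder $\mathcal R_1$ is a combination of finitely many fixed bounded functions with coefficients $o_P(\varepsilon)$. The remainder $\mathcal R_2$ is uniformly $O_*(\varepsilon^{5/2})=o(\varepsilon^2)$. By Appendix A, $F^\varepsilon$ converges, jointly with $B^\varepsilon$, to

$$F_j=\frac1s\int_0^sw_j(U)\,d\tau\quad(j\le p),\qquad F_j=Y_j+\frac{B_j(s)}s\quad(j>p).$$

Apply $t(E-E^*)=-\sqrt t\,\mathbb G$ to (29). Both remainders vanish in the limit, so

$$t(\bar D-\bar D^*-\Delta_t)\ \Rightarrow\ c\,\zeta\cdot F-c\,\zeta_0,$$

where $\zeta_0=\lim\mathbb Gg_0$ is centered normal. The mean of the limit is $cE[\zeta\cdot F]$. Each index $j>p$ contributes one, which gives (13).

Now substitute (29) for both runs in (12). For a fixed bounded $g$, the sum $\sum_i(n_i-n'_i)g(\mathbf x_i,\xi_i)$ is $O_P(1/\varepsilon)$. Also, $\sum_i|n_i-n'_i|\le2n=O(\varepsilon^{-2})$. The remainders again vanish, and jointly with the preceding limit,

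$$\hat m\ \Rightarrow\ \tfrac12\,(B(s)-B'(s))\cdot(F-F'),$$

where primes refer to the second run. The runs are independent given $\zeta$, so this limit has mean $E[B(s)\cdot F]$. All these variables are integrable by (19).

It remains to compare the two means. By (6), $F$ is a function of the path $Z(\tau)=B(\tau)+Y\tau$, $0\le\tau\le s$. By (7),

$$\mathrm{Cov}\big(c\,\zeta_i,Z_j(\tau)\big)=\tau\delta_{ij}=\mathrm{Cov}\big(B_i(s),Z_j(\tau)\big).$$

The centered vector $c\zeta-B(s)$ is thus jointly normal with that path and uncorrelated with it. It is therefore independent of $F$, and $cE[\zeta\cdot F]=E[B(s)\cdot F]$. □
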